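# Triply exponential growth of multiflow fractionality for demand graphs with a matching of size three

Claude

*Autonomous unpublished manuscript*

## Abstract

The undirected multiflow feasibility problem is known to have bounded fractionality exactly when its demand graph has no matching of size 3. We show how the fractionality of every other demand graph grows with the total demand $D$. It is triply exponential: its third iterated logarithm lies between $\Omega(D)$ and $O(D\log D)$.

For each $m\ge2$ we construct a feasible 3-commodity problem with integer data and total demand $O(1+\log\log m)$ in which a flow of exactly $1/m$ is forced on some edge. Two of its three demands are bounded by an absolute constant. Conversely, every feasible undirected problem with integer data has a solution with common denominator at most $2^{2^{O(D\log D)}}$. We also show that the largest contraction-minimal infeasible problems have between $2^{\Omega(D)}$ and $2^{O(D\log D)}$ nodes.

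## 1 Introduction

Let $G$ be an undirected graph with capacity $c:EG\to\mathbf Z_+$. Let $H$ be a simple *demand graph* with $VH\subseteq VG$, and let $q:EH\to\mathbf Z_+$ be a demand. A *multiflow* assigns nonnegative values to paths of $G$ joining the ends of edges of $H$. It is *feasible* if the paths through each edge $e$ have total value at most $c(e)$, and the paths joining $s$ and $t$ have total value $q(st)$ for each $st\in EH$. It is *$1/k$-integral* if all its values are multiples of $1/k$.

We call $(G,c,H,q)$ a *problem*, and call it feasible if it has a feasible multiflow. Its *total demand* is $\sum_{st}q(st)$. Throughout, problems are undirected and have integer data.

Following Karzanov [7], the *fractionality* of $H$ is the least $k$ such that every feasible problem with demand graph $H$ has a $1/k$-integral feasible multiflow. Karzanov asked when it is finite. Lomonosov [11] showed that a matching of size 3 makes it infinite. Hirai [5] settled the last remaining case, $K_3+K_3$; see [5, 12] for the earlier cases.

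**Theorem 1.1** ([5, 11])**.** *The fractionality of $H$ is at most $24$ if $H$ has no matching of size $3$, and is infinite otherwise.*

Li and Liu have recently lowered 24 to Karzanov's conjectured value 4, as reported in [10, Section II-E].

Almost every demand graph is on the infinite side of this classification. There the unboundedness is caused by the demand, and not by the size or the capacities of $G$. Indeed, let $\mathrm{frac}(H,D)$ be the fractionality of $H$ when only problems of total demand at most $D$ are admitted. A theorem of Seymour [13] implies that $\mathrm{frac}(H,D)$ is finite. This leaves the following question:

*How fast does the fractionality grow with the total demand?*

Define $\mathrm{frac}(q)$ in the same way for a single demand function $q$, so that only $G$ and $c$ vary. Our main result answers the question up to a factor $\log D$ in the top exponent.

**Theorem 1.2.** *There are absolute constants $\gamma,C,D_0,\nu_0>0$ with the following properties.*

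(1) *If $H$ has a matching of size $3$ and $D\ge D_0$, then*
$$\gamma D\ \le\ \log\log\log \mathrm{frac}(H,D)\ \le\ CD\log D .$$

(2) *The same bounds hold for $\mathrm{frac}(q)$ whenever $q$ has total demand $D$ and its support has a matching of size $\nu_0$.*

So the fractionality of a demand graph is either bounded or triply exponential in $D$. One exponential arises because the fractionality is a common multiple over all problems. The other two already occur in a single problem.

**Theorem 1.3.** *There is an absolute constant $M$ such that, for every integer $m\ge2$, there is a feasible problem with $H=K_2+K_2+K_2$ and demands*
$$q_0=O(1+\log\log m),\qquad q_1,q_2\le M,$$
*having an edge on which commodity $2$ has net flow exactly $1/m$ in every feasible multiflow. In particular, a $1/k$-integral feasible multiflow exists only if $m$ divides $k$.*

**Theorem 1.4.** *Every feasible problem of total demand $D\ge2$ has a $1/k$-integral feasible multiflow for some $k\le 2^{D^{O(D)}}$.*

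The principal new point is Theorem 1.3. Large denominators can be produced by Lomonosov's example, or by encoding linear systems as flow problems [6]. In the undirected constructions known to us, however, the total demand is at least proportional to the size of the graph. By Cramer's rule, such constructions cannot force denominators beyond $2^{O(D\log D)}$. Our construction performs exponentially many additions with linear demand.

**Critical problems and the number of paths.** A problem on a connected graph with unit capacities is *critical* if it is infeasible but becomes feasible when any edge is contracted. Seymour [13] proved that the size of a critical problem is bounded in terms of its total demand. Krauthgamer and Mosenzon [9] showed that the dependence on the demand cannot be removed. The lower bound given by their proof is polylogarithmic in the demand. We show that the dependence is exponential.

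**Theorem 1.5.** *For large $D$, each of the following lies between $2^{\Omega(D)}$ and $2^{O(D\log D)}$:*

(1) *the maximum number of nodes in a critical problem of total demand at most $D$;*

(2) *the least $P$ such that every feasible problem of total demand at most $D$ has a feasible multiflow using at most $P$ paths.*

*Both lower bounds hold with three commodities.*

Section 2 proves Theorem 1.3, and Section 3 proves Theorem 1.4. These two sections are independent. Section 4 derives Theorems 1.2 and 1.5, and Section 5 lists what remains open.

**Notation.** Graphs may have parallel edges and loops. Logarithms have base 2, distances are $l_\infty$-distances, and all implied constants are absolute. For a scalar or vector function $f$ on the arcs of a digraph, $\operatorname{div}f(u)$ is the sum of $f$ over the arcs leaving $u$ minus its sum over the arcs entering $u$. We freely use walks in multiflows, since they can be shortened to paths.

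## 2 Forcing a prescribed denominator

We fill an acyclic digraph with commodity 0, a device familiar from hardness proofs [3, 15]. The nodes are placed in a 3-dimensional space, and their positions determine which arcs the other two commodities may use. Subdivisions of such a space also underlie the unboundedness results of Karzanov [8] and Hirai [4] for the dual problem.

The new feature is that one unit of commodity 0 serves a whole chain of gadgets. We lay out a long arithmetic circuit along a line, and supply it through a dyadic hierarchy. Each level of the hierarchy costs only $O(1)$ units of demand.

### 2.1 Diagrams

Let $X=\{x\in\mathbf R^4\mid x_1+x_2=x_3+x_4\}$. Consider the vectors
$$w_1=(1,1,0),\quad w_2=(1,-1,0),\quad w_3=(1,0,1),\quad w_4=(1,0,-1)$$
in $\mathbf R^3$, whose coordinates we index by $0,1,2$. They generate the cone
$$K=\{(h,\varphi_1,\varphi_2)\mid h\ge|\varphi_1|+|\varphi_2|\}.$$
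Their only linear relation is $w_1+w_2=w_3+w_4$. Hence each $x\in X$ defines a linear functional on $\mathbf R^3$ by $\langle x,w_\sigma\rangle=x_\sigma$.

For $x,y\in X$, write $x<y$ if all four coordinates of $y-x$ are positive. Write $x<_\sigma y$ if coordinate $\sigma$ of $y-x$ is zero and the other three are positive.

A *diagram* is a digraph $\Gamma$ with a position map $\rho:V\Gamma\to X$ such that each arc $a=uv$ satisfies $\rho(u)<_\sigma\rho(v)$ for some $\sigma=\sigma(a)$, called the *type* of $a$. Distinct nodes may have the same position. Every diagram is acyclic.

A *weight* is a function $r\ge0$ on the arcs. Its *boundary* $b=(b_0,b_1,b_2)$ is the divergence of $a\mapsto r(a)w_{\sigma(a)}$. By the relation among the $w_\sigma$,

(2.1) $b(u)=0$ if and only if the net outflows of types $1,2,3,4$ at $u$ are $\kappa,\kappa,-\kappa,-\kappa$ for some real $\kappa$.

An arc $uv$ *precedes* an arc $u'v'$ if $\rho(v)<\rho(u')$. This is a partial order. The *width* of $\Gamma$ is the maximum size of an antichain of arcs.

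**Proposition 2.1.** *Let $\Gamma$ be a diagram of width $\omega$, with a weight $r$ whose boundary $b$ is integral. Put $\beta=\sum_u\|b(u)\|_1$. There is a feasible 3-commodity problem, on a graph containing $\Gamma$, with demands $q_0=\beta\omega$ and $q_1,q_2\le\beta$, which has the following property. For every feasible multiflow there is a weight $r'$ with boundary $b$ such that the net flows of commodities $1,2$ along each arc $a$ are the last two coordinates of $r'(a)w_{\sigma(a)}$.*

*Proof.* Add nodes $s_0,t_0$ with $\rho(s_0)<\rho(u)<\rho(t_0)$ for all $u\in V\Gamma$, and put $b(s_0)=b(t_0)=0$. Call a new arc $uv$ *idle* if $\rho(u)<\rho(v)$. The following holds for any set of idle arcs:

(2.2) If $J$ is a $K$-valued function on all arcs with $\operatorname{div}J=b$, then $J$ vanishes on the idle arcs, and on $\Gamma$ it has the form $J(a)=r'(a)w_{\sigma(a)}$ with $r'\ge0$.

To see this, note that
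$$\sum_{a=uv}\langle\rho(v)-\rho(u),J(a)\rangle=-\sum_u\langle\rho(u),b(u)\rangle .$$
The right side does not depend on $J$. It is zero, as we see by taking $J(a)=r(a)w_{\sigma(a)}$ on $\Gamma$ and $J=0$ elsewhere. Every term on the left is nonnegative, so every term is zero. Writing $J(a)$ as a nonnegative combination of the $w_\sigma$ gives (2.2).

By Dilworth's theorem, the arcs of $\Gamma$ can be partitioned into $\omega$ chains. Complete each chain to a directed $(s_0,t_0)$-path, using idle arcs of its own. The constant function $\beta$ is now an $(s_0,t_0)$-flow of value $q_0=\beta\omega$.

Since $\operatorname{div}r=b_0$ and $\Gamma$ is acyclic, we have $r\le\beta$. By flow integrality there is an integral $g\ge0$ on $\Gamma$ with $\operatorname{div}g=b_0$, and likewise $g\le\beta$. Extend $r$ and $g$ by zero to the idle arcs. Regard every arc as an undirected edge of capacity $c=\beta+g$.

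For $i=1,2$, add terminals $s_i,t_i$. Join $u$ to $s_i$ if $b_i(u)>0$, and to $t_i$ if $b_i(u)<0$, by an edge of capacity $|b_i(u)|$. Let $q_i$ be the total capacity at $s_i$, which equals that at $t_i$. This problem is feasible: commodity 0 takes the flow $c-r\ge0$, and commodities $1,2$ take the last two coordinates of $r(a)w_{\sigma(a)}$.

Now take any feasible multiflow, with net flows $\varphi_0,\varphi_1,\varphi_2$ along the arcs. For $i=1,2$, the edges at $s_i$ and $t_i$ are filled by commodity $i$. Hence $J=(c-\varphi_0,\varphi_1,\varphi_2)$ has divergence $b$. By the capacity constraints it takes values in $K$. Apply (2.2). □

### 2.2 A circuit that divides by $m$

We build a weighted diagram in stages. A *request* at a node $u$ is a promise that $u$ will receive, or send, a specified total weight along arcs of a specified type, to be added later. Boundaries are computed as if all requests had been met.

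A *cell* at $y\in X$, of scale $\lambda>0$ and rate $\kappa\ge0$, has three nodes. Its *base* is at $y$. Its two *outlets* are at $y+\lambda(1,2,0,3)$ and $y+\lambda(1,2,3,0)$. Arcs of weight $\kappa$ lead from the base to the outlets; their types are 3 and 4, respectively. Each node is also to receive or send weight $\kappa$ of each type listed below.

| node | receives types | sends types |
|---|---|---|
| base | 1, 2 | none |
| first outlet | 4 | 1, 2 |
| second outlet | 3 | 1, 2 |

All three nodes then have zero boundary. Each entry of the table that we do not explicitly provide by arcs becomes a request.

Let $\xi=(1,7,4,4)$. Either outlet can be joined to a node at $y+\lambda\xi$ by an arc of type 1, since the differences of positions are $\lambda(0,5,4,1)$ and $\lambda(0,5,1,4)$.

Write $m=\sum_{j=0}^N m_j2^j$ in binary, with $m_N=1$. For $1\le j\le N+1$ put
$$i_j=2\lceil\log j\rceil,\qquad \lambda_j=2^{-i_j},\qquad x^j=-(\lambda_1+\dots+\lambda_j)\xi .$$
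*Step $j$* of the circuit consists of a cell $U_j$ of rate $1/m$ and, if $j\le N$, a cell $A_j$ of rate $\lfloor m/2^j\rfloor/m$. Both are at $x^j$ and have scale $\lambda_j$. There is one further node $A_0$ at the origin, which we treat as a base. Step $j$ also has the following arcs of type 1, each weighted by the rate of the cell it leaves:

- from both outlets of $A_j$ to the base of $A_{j-1}$, if $j\le N$;
- from the first outlet of $U_j$ to the base of $U_{j-1}$, if $j\ge2$;
- from the second outlet of $U_j$ to the base of $A_{j-1}$, if $m_{j-1}=1$.

We have $\lfloor m/2^{j-1}\rfloor=2\lfloor m/2^j\rfloor+m_{j-1}$. So these arcs provide the correct input of type 1 to every cell except $U_{N+1}$, whose input is a request. The boundary is $-w_1$ at $A_0$ and zero elsewhere.

Let $a^*$ be the arc of type 3 in $U_{N+1}$.

(2.3) Suppose that the circuit is extended to a diagram so that every new arc at a circuit node has a type requested at that node. Then every weight $r'$ having the above boundary at the circuit nodes satisfies $r'(a^*)=1/m$.

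*Proof.* Apply (2.1) at the base of a cell. Its two inner arcs have a common weight, which equals the net inflow of type 1. Call this weight the value of the cell. By (2.1) at the outlets, every circuit arc of type 1 leaving the cell has the same weight.

Therefore all $U_j$ have a common value $\kappa$. Descending from $j=N$, the inflow of type 1 at $A_j$ is $\lfloor m/2^j\rfloor\kappa$. At $A_0$ this reads $m\kappa=1$. □

### 2.3 Meeting the requests

Let $\Lambda_i=X\cap2^{-i}\mathbf Z^4$. The nodes of step $j$ lie in $\Lambda_{i_j}$. The key observation is that a cell can also transfer a request to a coarser lattice.

**Lemma 2.2.** *Let $i\ge1$. A request of weight $\kappa$ at a node $u$ with $\rho(u)\in\Lambda_i$ can be met by arcs of the requested type so that:*

(i) *all new nodes have zero boundary and lie in $\Lambda_i$, within distance $13\cdot2^{-i}$ of $\rho(u)$;*

(ii) *all new requests are at new nodes in $\Lambda_{i-1}$, and their total weight is at most $3\kappa$.*

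*Proof.* The coordinate permutations preserving the partition $\{\{1,2\},\{3,4\}\}$ preserve $X$ and condition (2.1). So does the map $x\mapsto-x$ combined with reversal of all arcs. Hence we may assume that $u$ is to receive type 1.

Rescale so that $2^{-i}=1$. Then $\Lambda_{i-1}$ consists of the points with all coordinates even. Put $x=\rho(u)$.

*Case 1: $x_1$ is even.* Choose $\alpha,\alpha'\in\{1,2\}$ so that $x_3-\alpha$ and $x_4-\alpha'$ are even. Then all coordinates of
$$y=x-(0,\alpha+\alpha',\alpha,\alpha')$$
are even. Create a node at $y$, join it to $u$ by an arc of type 1 and weight $\kappa$, and move the request to it. The distance moved is at most 4.

*Case 2: $x_1$ is odd.* Choose $\alpha,\alpha'\in\{4,5\}$ so that $x_3-\alpha$ and $x_4-\alpha'$ are odd, and put
$$y=x-(1,\alpha+\alpha'-1,\alpha,\alpha').$$
Then $y_1$ and $y_2$ are even. Create a cell at $y$ of scale 1 and rate $\kappa/2$. Its nodes are within distance 9 of $x$. The differences from its outlets to $x$ are
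$$(0,\alpha+\alpha'-3,\alpha,\alpha'-3)\quad\text{and}\quad(0,\alpha+\alpha'-3,\alpha-3,\alpha').$$
So both outlets can be joined to $u$ by arcs of type 1 and weight $\kappa/2$. This meets the request.

The cell has six remaining requests, each of weight $\kappa/2$. For each of them, the coordinate indexed by its type is one of $y_1$, $y_2$, $y_2+2$, $y_3+3$, $y_4+3$. All these numbers are even. Apply Case 1 to each of the six requests. □

We work in rounds $i=i_{N+1},\dots,2,1$. In round $i$ we apply Lemma 2.2, separately, to each request of a step $j$ with $i_j=i$ and to each request created in round $i+1$.

Since $\lambda_j\le j^{-2}$, all the $x^j$ lie on the segment $L=\{t\xi\mid-2\le t\le0\}$. The requests of step $j$ are within distance $3\cdot 2^{-i_j}$ of $L$. By induction, the requests treated in round $i$ are within distance $13\cdot2^{-i}$ of $L$. Those remaining after round 1, including the requests of step 1, are therefore in the fixed finite set
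$$Q=\Lambda_0\cap[-30,30]^4 .$$
Step $j$ has at most 16 requests, each of weight at most $2^{1-j}$. Also $3^{i_j}\le9j^4$. So the remaining requests have total weight at most
$$\sum_{j\ge1}16\cdot2^{1-j}\cdot9j^4=O(1).$$

**Making the boundary integral.** For a type $\sigma$ and an integer $|\ell|\le30$, consider the remaining requests of type $\sigma$ at positions $x$ with $x_\sigma=\ell$. Let $\eta(\sigma,\ell)$ be the weight they are to receive minus the weight they are to send.

For $x\in Q$ and any real $\kappa$, we may add a node at $x$ that requests to receive $\kappa$ of types $1,2$ and to send $\kappa$ of types $3,4$. Receiving and sending are exchanged if $\kappa<0$. This node has zero boundary. It changes $\eta$ by $\kappa e_x$, where $e_x$ is $+1$ at $(1,x_1),(2,x_2)$, is $-1$ at $(3,x_3),(4,x_4)$, and is zero elsewhere. Let $\chi$ be the unit vector at $(1,0)$.

(2.4) $\eta-\chi$ lies in the linear span of $\{e_x\mid x\in Q\}$.

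*Proof.* Let $f$ be orthogonal to every $e_x$. Taking $x=0$ shows that $y=(f(\sigma,0))_\sigma$ lies in $X$. The points $(\ell,0,\ell,0)$, $(\ell,0,0,\ell)$ and $(0,\ell,\ell,0)$ show that $f(\sigma,\ell)-y_\sigma$ does not depend on $\sigma$. The points $(\ell,1,\ell+1,0)$ then show that it equals $\theta\ell$ for a constant $\theta$. Thus
$$f(\sigma,x_\sigma)=\langle y+\theta x,w_\sigma\rangle\qquad(x\in Q).$$

Sum $\langle y+\theta\rho(u),b(u)\rangle$ over all nodes $u$. An arc of type $\sigma$ contributes zero, because its ends have the same coordinate $\sigma$. The requests contribute $-f\cdot\eta$. On the other hand, $b$ is $-w_1$ at $A_0$ and zero elsewhere, so the sum equals $-y_1=-f\cdot\chi$. Hence $f\cdot(\eta-\chi)=0$. □

So we can add nodes until $\eta=\chi$. The vectors $e_x$ do not depend on $m$, so the coefficients can be taken to be $O(1)$. The total weight of all requests is then at most an absolute integer constant $B$.

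For each $(\sigma,\ell)$ add a *source* and a *sink*. For $\sigma=1$, put them at $(\ell,-200-\ell,-100,-100)$ and $(\ell,200-\ell,100,100)$, respectively. For the other types, permute the coordinates. Meet each request counted in $\eta(\sigma,\ell)$ by an arc of type $\sigma$ from the source or to the sink.

Finally add an arc from the source to the sink, weighted so that the source sends exactly $B$ in total. The sink then receives $B-\chi(\sigma,\ell)$. All requests are now met, the boundary is integral, and $\sum_u\|b(u)\|_1=O(1)$.

### 2.4 Proof of Theorem 1.3

Identify non-circuit nodes that have the same position. Merge parallel arcs, adding their weights. The boundary stays integral and its norm does not increase. The hypothesis of (2.3) still holds. Each position now carries at most three nodes: two from the circuit and one other.

Assign *depth* $i_j$ to the arcs of step $j$, depth $i$ to the arcs created in round $i$, and depth 0 to the rest. A merged arc keeps any one of its depths.

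The arcs of depth 0 have their ends in a fixed finite subset of $\Lambda_0$, so there are $O(1)$ of them. An arc of depth $i\ge1$ has both ends in $\Lambda_i$, within distance $26\cdot2^{-i}$ of a single point $t\xi\in L$.

Suppose that two arcs of depth $i$ have parameters $t,t'$ with $t'-t>52\cdot2^{-i}$. Every coordinate of $\xi$ is at least 1, so the first arc precedes the second. Hence an antichain of arcs of depth $i$ lies in a ball of radius $O(2^{-i})$. Such a ball contains $O(1)$ points of $\Lambda_i$, so the antichain has $O(1)$ arcs.

There are $i_{N+1}+1=O(1+\log\log m)$ depths, so the width is $O(1+\log\log m)$. Now apply Proposition 2.1. By (2.3), commodity 2 has net flow $1/m$ along $a^*$ in every feasible multiflow. □

## 3 Bounding the denominator

We partition the supply graph into $D^{O(D)}$ parts, each of which can route every demand on its boundary. Reduction by contraction appears in Seymour [13], and contraction of approximately routing parts appears in Chuzhoy [2]. Here the routing must be exact, and its denominators must be controlled.

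In this section edges have unit capacity. A graph may have *legs*, that is, half-edges attached to single nodes. For $Y\subseteq VG$, the *border* of $Y$ consists of the edges leaving $Y$ and the legs at $Y$. Let $d(Y)$ be its size. Like any cut function, $d$ is submodular and satisfies

(3.1) $d(Y\setminus Y')+d(Y'\setminus Y)\le d(Y)+d(Y')$.

We regard the induced subgraph $G[Y]$ as having the border of $Y$ as its legs. We call $G$ *even* if every $d(Y)$ is even.

Let $G$ be even, with $2n$ legs. A *pairing* is a partition of the legs into pairs. A *routing* of it is a multiflow that sends one unit between the legs of each pair and respects the capacities. Put $\mu(n)=C_0n^9$, where $C_0$ is a sufficiently large integer. We call $G$ a *router* if each pairing has a $1/p$-integral routing for some $p\le(2n+1)\mu(n)$.

A subgraph $A$ is *large* if it is connected and $d(Y)\ge2n$ for all $Y\supseteq VA$. By Menger's theorem, there are then $2n$ edge-disjoint paths from the legs to $VA$.

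**Proposition 3.1.** *An even graph with $2n$ legs and $\mu(n)$ pairwise edge-disjoint large subgraphs is a router.*

**An overview of the proof.** We first try to route through a randomly chosen large subgraph, in the manner of Valiant [14]. If there is too little spare capacity for this, we find a long chain of minimum cuts. Near the start of that chain, either one pair can be joined and removed, or there is a strip that realizes every permutation.

### 3.1 Strips

**Lemma 3.2.** *Let $n\ge2$ and $T=n(4n^4+1)$. Suppose that the edges and legs of a graph are partitioned into $n$ trails from leg to leg, and its nodes into sets $Z_1,\dots,Z_T$. Suppose that each trail passes through $Z_1,\dots,Z_T$ in this order, in one subtrail for each set. Let $F_t$ be the graph on the $n$ trails in which two trails are adjacent if they share a node of $Z_t$. If every $F_t$ is connected, then every pairing has an integral routing.*

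*Proof.* Send $n$ tokens along the trails. Within $Z_t$ we may leave them in place, or exchange two of them according to an edge of $F_t$. We claim that any $4n^4$ consecutive sets realize every permutation. We use the standard expansion argument for Cayley graphs; see [1].

Let $\Pi$ be the set of permutations realized so far, and suppose that $|\Pi|\le n!/2$. By averaging, some permutation $g$ has $|\Pi g\setminus\Pi|\ge|\Pi|/2$. The next graph $F_t$ is connected, so $g$ is a product of at most $n^2$ of its transpositions. Since
$$|\Pi gh\setminus\Pi|\le|\Pi g\setminus\Pi|+|\Pi h\setminus\Pi|,$$
one such transposition $\tau$ has $|\Pi\tau\setminus\Pi|\ge|\Pi|/(2n^2)$.

Thus $|\Pi|$ at least doubles every $2n^2$ steps until it exceeds $n!/2$, which happens within $2n^4$ steps. The product of two sets of size greater than $n!/2$ is the whole symmetric group. This proves the claim.

In any pairing, the number of pairs of two entering legs equals the number of pairs of two leaving legs. This number is at most $n/2$. Match each pair $\{s,s'\}$ of the first kind with a pair $\{t,t'\}$ of the second kind, and replace them by $\{s,t\}$ and $\{s',t'\}$.

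Route the resulting permutation through $n$ blocks of $4n^4$ sets, each followed by one extra set. By the claim, we can make the tokens from each pair $s,s'$ meet in one of the extra sets. At their meeting node, reconnect $s$ with $s'$ and $t$ with $t'$. □

### 3.2 Proof of Proposition 3.1

We use induction on $n$. A component without legs contains no large subgraph, so we delete all such components. If $n=1$, then by parity the two legs lie in one component, and we are done.

Let $n\ge2$, and put $z=2n$, $\mu=\mu(n)$ and $R=n(z+1)$. Fix a pairing, and let $A_1,\dots,A_\mu$ be the given subgraphs. A set $Y\supseteq VA_j$ with $d(Y)=z$ is *$j$-tight*, and so is every edge leaving it. We say that $j$ *spares* $i$ if $A_i$ has no $j$-tight edge.

**Spare capacity.** Suppose that there is a nonempty index set $S$ in which every $i\in S$ is spared by at least $R$ indices of $S$.

For $j\in S$, keep capacity 1 on the legs and the $j$-tight edges, and lower the capacity of all other edges to $z/(z+1)$. The border of every $Y\supseteq VA_j$ still has capacity at least $z$. So there is a $1/(z+1)$-integral flow taking one unit from each leg to $VA_j$. For each pair of legs, join the ends of their flow paths inside $A_j$. This adds at most $n$ to the load of each edge of $A_j$.

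Average these multiflows over $j\in S$. An edge of $A_i$ with $i\in S$ gets load at most
$$\frac{|S|-R/(z+1)+n}{|S|}=1 .$$
Every other edge also gets load at most 1. So we have a routing with denominator $|S|(z+1)$, as required.

**A long chain of cuts.** Now suppose that there is no such $S$. By removing indices one at a time, we can renumber so that each $i$ is spared by fewer than $R$ indices $j\ge i$.

Let $h=\lceil\sqrt{R\mu}\,\rceil$. One of the last $h$ indices spares at most $R\mu/h$ of the first $\mu-h$. It therefore spares at most $3\sqrt{R\mu}$ indices in all. Fix such an index $j$.

By submodularity, the $j$-tight sets are closed under union and intersection. Take a maximal chain $VG=Y_0\supset Y_1\supset\dots\supset Y_l$ of them. Call the sets $Y_{a-1}\setminus Y_a$ *layers*.

Every $j$-tight edge leaves some $Y_a$. Indeed, suppose that it leaves a $j$-tight set $Y$. If both its ends were in $Y_{a-1}\setminus Y_a$, then $(Y\cap Y_{a-1})\cup Y_a$ would refine the chain. If both were in $Y_l$, then $Y\cap Y_l$ would extend the chain.

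Call $A_i$ *split* if it has an edge leaving some $Y_a$. At least $\mu-3\sqrt{R\mu}$ of the subgraphs are split. With $T$ as in Lemma 3.2, put $W=z^2(2zT+1)=O(n^8)$. Since $\mu(n)-\mu(n-1)\ge C_0n^8$ and $\sqrt{R\mu}=O(\sqrt{C_0}\,n^{11/2})$, a large $C_0$ ensures that

(3.2) $\mu-3\sqrt{R\mu}-W-2z\ge\mu(n-1)$.

Count the split subgraphs not contained in $Y_a$. The count is zero for $a=0$, and includes all split subgraphs for $a=l$. A split subgraph contained in $Y_{a-1}$ but not in $Y_a$ has an edge leaving $Y_a$. So the count grows by at most $z$ in each step.

Choose $a$ for which the count lies between $W+z$ and $W+2z$. Then $U=VG\setminus Y_a$ contains at least $W$ split subgraphs. By (3.2), $Y_a$ contains at least $\mu(n-1)$ of the $A_i$.

Take $z$ edge-disjoint paths from the legs to $VA_j$. Each enters every $j$-tight set exactly once and never leaves it. Together they use the whole border of each such set. Stop each path when it enters $Y_a$; a leg at $Y_a$ is then a path by itself.

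The unused edges meeting $U$ lie within layers and have even degree at every node. Each of their components meets a path, because every component of $G$ has a leg. Splice these components into the paths as closed trails. We obtain $z$ directed trails that cover $U$ and all edges meeting $U$, and that visit the layers in order.

For $v\in U$, let $I(v)$ be the set of legs from which $v$ is reachable in this orientation. It is nonempty, and it can only grow along an arc.

**Case 1: some $I(v)$ contains a pair.** Take directed paths to $v$ from the two legs of the pair. Replace $v$ by the first node of the second path that lies on the first path, and stop both paths there. They are now edge-disjoint. Use them to join the pair, and delete their arcs and legs.

Every node of $U$ other than $v$ is still balanced, and $v$ has two surplus outgoing arcs. So there are edge-disjoint trails to the border of $Y_a$, one from each of the other $z-2$ legs and two from $v$.

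The two trails from $v$ end in two legs of $G[Y_a]$. Replace these legs by one edge joining their nodes; this edge represents the trail through $v$. The resulting graph is even and has $z-2$ legs, and every value of $d$ has dropped by at most 2. Thus the $A_i$ inside $Y_a$ are large in it. Route the induced pairing by induction, and extend the routing along the trails.

**Case 2: no $I(v)$ contains a pair.** Then $|I(v)|\le n$ for all $v\in U$. Partition $U$ into *classes* according to the value of $I$.

Along one trail, $I$ takes at most $z$ values, each on a single subtrail. So there are at most $z^2$ classes, and at most $z^2$ edges between classes. Hence some class $Z$ contains at least $(W-z^2)/z^2=2zT$ split subgraphs.

At most $n$ trails meet $Z$, and each contributes 2 to $d(Z)$. Since $Z$ contains a large subgraph, exactly $n$ trails meet it, and $d(Z)=z$. By Menger's theorem, the legs of $G$ are linked to the border of $Z$ by edge-disjoint paths using no edge inside $Z$. So it suffices to show that Lemma 3.2 applies to $G[Z]$.

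To each split subgraph in $Z$, assign the shortest interval of layers containing it. This interval has at least two layers. If it includes $Y_{b-1}\setminus Y_b$, then the subgraph has an edge leaving $Y_{b-1}$ or $Y_b$. So each layer lies in at most $2z$ intervals, and therefore $T$ of the intervals are pairwise disjoint.

Extend these intervals to a partition of the layers of $U$ into $T$ intervals. This divides $Z$ into consecutive sets $Z_1,\dots,Z_T$, each containing a large subgraph. Each trail meets $Z_t$ in at most one subtrail. The component of $G[Z_t]$ containing the large subgraph has a border of size at least $2n$, so it meets all $n$ trails. Hence $F_t$ is connected, and Lemma 3.2 applies. □

### 3.3 Proof of Theorem 1.4

**Proposition 3.3.** *Let $G$ be an even graph with $2n$ legs, in which every component has a leg. Then $VG$ has a partition into at most $\prod_{i=1}^n(\mu(i)+i)=(2n)^{O(n)}$ sets $Y$, each with $d(Y)\le2n$ and with $G[Y]$ a router.*

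*Proof.* We use induction on $n$. We may assume that $G$ is not a router. Then $n\ge2$, and by Menger's theorem no single node is large.

Decompose $G$ into $n$ trails between legs. Walk along each trail, and end the current segment as soon as it becomes large. Start the next segment at the same node. By Proposition 3.1, fewer than $\mu(n)$ segments are completed.

Consider the completed segments with their last steps removed, together with the $n$ unfinished segments. They cover $VG$, and none of them is large. So $VG$ is covered by at most $\mu(n)+n$ sets with $d\le2n-2$.

If two of these sets intersect, then by (3.1) one of them can be replaced by its difference with the other, keeping $d\le2n-2$. Repeating this gives a partition. Apply the induction hypothesis to its nonempty parts. □

Now take any problem of total demand $D\ge2$. Replace its edges by parallel unit edges, and its demands by $D$ unit demands. Attach a leg at each end of each unit demand, and discard the components without legs.

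Let $G^2$ be obtained by doubling every edge and leg. It is even and has $4D$ legs. Apply Proposition 3.3 to $G^2$. Let $\bar G$ be obtained from $G$ by shrinking each part to a node and deleting loops. Then $\bar G$ has $D^{O(D)}$ edges. Put $p=((4D+1)\mu(2D))!$.

(3.3) If the problem on $\bar G$ has a $1/\Delta$-integral feasible multiflow, then the problem on $G$ has a $1/(2p\Delta)$-integral one.

*Proof.* Write the multiflow as paths of value $1/\Delta$, each including its two legs. A visit of such a path to a part $Y$ uses two elements $e,f$ of the border of $Y$. Each element occurs in at most $\Delta$ visits.

Let $e',e''$ denote the two copies of $e$ in $G^2$. Form a bipartite multigraph with edges $e'f''$ and $f'e''$ for each visit. Its degrees are at most $\Delta$, so by König's theorem it splits into $\Delta$ matchings. Extend each matching to a pairing of $G^2[Y]$, and take a $1/p$-integral routing of that pairing.

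Project these routings to $G[Y]$, multiply each by $1/(2\Delta)$, and add them. Each edge gets load at most 1, and each visit gets a connecting flow of value $1/\Delta$. Substitute these flows for the visits, in every part. □

If the original problem is feasible, so is the problem on $\bar G$. Its path formulation has a $0/1$ matrix with at most $|E\bar G|+D$ rows. By Cramer's rule, a basic solution is $1/\Delta$-integral for some $\Delta\le(|E\bar G|+D)!$. By (3.3), we may take $k=2p\Delta\le2^{D^{O(D)}}$. □

## 4 Fractionality and critical problems

### 4.1 Proof of Theorem 1.2

Both fractionalities divide $k_0!$, where $k_0$ is an integer bound from Theorem 1.4. This gives the upper bounds.

For (1), put demand zero outside a matching of size 3. By Theorem 1.3 there is a constant $\gamma'>0$ such that, for large $D$, every $m\le2^{2^{\gamma'D}}$ divides $\mathrm{frac}(H,D)$. Chebyshev's estimate $\operatorname{lcm}(1,\dots,x)=2^{\Omega(x)}$ gives the lower bound.

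For (2), take $M$ to be an integer, and take $\nu_0\ge4M+2$ large. From a matching of size $4M+2$ in the support of $q$, choose $2M$ edges at random. Divide the terminals outside the chosen edges randomly into two sets $S_0,T_0$. Each demand edge avoids the ends of the chosen edges with probability at least $1/4$. So for some choice, the demand between $S_0$ and $T_0$ is at least $D/8$.

Take any problem from Theorem 1.3 with $q_0\le D/8$, and add the terminals of $q$ as new nodes. Assign $q_0$ units of the demand between $S_0$ and $T_0$ to commodity 0. For $i=1,2$, assign to commodity $i$ one unit from each of $q_i$ chosen edges, using no chosen edge twice.

For each unit $uv$ assigned to commodity $i$, add unit edges $us_i$ and $t_iv$, where $u\in S_0$ if $i=0$. For every other unit $uv$, add a unit edge $uv$. This gives a feasible problem with demand $q$.

The capacity at each new terminal equals its total demand, so its edges are filled by paths ending there. Consequently the direct edges carry their own demands, and the other paths restrict to a feasible multiflow of the 3-commodity problem. Hence $m$ divides $\mathrm{frac}(q)$, and we finish as in (1). □

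### 4.2 Proof of Theorem 1.5

**Upper bounds.** Apply the partition of Section 3.3 to a critical problem. Suppose that an edge $e$ lies inside a part. The problem on $G/e$ is feasible, hence so is the problem on $\bar G$, and by (3.3) so is the problem on $G$. This is a contradiction. So a critical problem has $D^{O(D)}$ edges, and all its degrees are at most $2D$. As it is connected, it has $D^{O(D)}$ nodes.

For (2), fix one routing for each pairing of each router. By the definition of a router, each routing needs only $D^{O(1)}$ paths, so there are $D^{O(D)}$ such paths in all. The multiflow built in (3.3) consists of walks composed of these paths and of edges of $\bar G$. Prescribe the total use of each such path and edge, and the total value for each demand. This system has $D^{O(D)}$ equations. A basic nonnegative solution is a feasible multiflow on $D^{O(D)}$ walks.

**Lower bounds.** Take the problem of Theorem 1.3, with $\log\log m$ a small constant multiple of $D$.

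Suppose that a feasible multiflow uses $P$ paths. By Cramer's rule, a basic feasible multiflow on these paths has a common denominator at most $P!$. Hence $P!\ge m$, and so $P\ge\sqrt{\log m}=2^{\Omega(D)}$.

For (1), let $a^*=uv$. Replace $a^*$ by two idle arcs $ut_0$ and $s_0v$, each of capacity $c(a^*)$. Increase $q_0$ by $c(a^*)\le2\beta=O(1)$.

A feasible multiflow of the new problem would again give a $K$-valued function $J=(c-\varphi_0,\varphi_1,\varphi_2)$ with divergence $b$. Extending it by $J(a^*)=0$ contradicts (2.2) and (2.3). So the new problem is infeasible.

On the other hand, take the feasible multiflow constructed in Proposition 2.1. Send $c(a^*)-1/m$ units of commodity 0 along each of the two new arcs, and discard the flow of commodity 2 through $a^*$. Each demand is missed by at most $1/m$. So the fraction $1-1/m$ of all demands can be routed.

Pass to unit edges and unit demands, and contract edges as long as the problem stays infeasible. This gives a critical problem, say with $E$ edges. The largest routable fraction of its demands lies in $[1-1/m,1)$. By Cramer's rule, this fraction has denominator at most $(E+D)!$. Thus $(E+D)!\ge m$, and so $E=2^{\Omega(D)}$. Since the degrees are at most $2D$, there are $2^{\Omega(D)}$ nodes. □

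## 5 Concluding remarks

We have shown that the fractionality of a demand graph is either bounded or triply exponential in the total demand. The Euler condition does not change this, since doubling all capacities and demands in Theorem 1.3 gives an Eulerian problem with forced value $2/m$.

Two questions remain. First, our bounds differ by a factor $\log D$ in the top exponent. This factor comes from the polynomial branching in Proposition 3.3. We expect the lower bound to be the true order, but have not proved it.

Second, we made no attempt to minimize $M$. We do not know whether the fractionality is bounded for three commodities with demands $(D,1,1)$.
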